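\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Op}{\mathrm{L}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\NS}{\mathrm{NS}}

\begin{document}

\title{An asymptotic gap between entanglement and non-signalling correlations in the exact simulation of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
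\maketitle

\begin{abstract}
The rate of forward classical communication needed to simulate a classical channel exactly is the same whether the parties share randomness, entanglement or arbitrary non-signalling correlations. We show that for quantum channels the last two resources can give different rates. For every large integer $d$ there is a channel with output dimension $d^3$ whose non-signalling rate is $4\log d$, but which needs at least $\frac92\log d-O(1)$ bits per use with entanglement, even of infinite dimension. The same gap, up to an additive constant, occurs for a Haar-random channel with output dimension $d^3$, input dimension $dm$ and environment dimension $m$, with probability tending to one as $m\to\infty$. The lower bound tolerates an error that decays at a sufficiently fast exponential rate. In particular, the first family has a finite entanglement-assisted error exponent on an interval of rates where non-signalling correlations achieve zero error. This disproves, for entanglement assistance, the conjecture that the sandwiched R\'enyi formula for the error exponent holds at all rates for every quantum channel.
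\end{abstract}

\section{Introduction}

The quantum reverse Shannon theorem \cite{QRST,BCR} says that, with free entanglement, a quantum channel can be simulated by sending classical bits at a rate equal to its entanglement-assisted capacity $C_E$. More powerful non-signalling correlations do not lower this rate. The theorem allows an error which vanishes with the block length. When no error is allowed the cost generally rises, and one must ask again whether the type of correlation matters.

For classical channels, Cubitt, Leung, Matthews and Winter \cite{CLMW} proved that it does not. Although the one-shot costs can be arbitrarily far apart, shared randomness, entanglement and non-signalling correlations all lead to the rate $\log\sum_y\max_x\mc N(y|x)$. Duan and Winter \cite{DW} extended the non-signalling part of this theorem to quantum channels, where the rate is the max-information of the channel (see also \cite{FWTB}). Non-signalling correlations are not in general physically available, so the question remains whether entanglement achieves that rate.

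Work on error exponents suggested that it might. Li and Yao \cite{LY} bounded the entanglement-assisted error exponent using the non-signalling constraint, and showed that the bound is tight below a critical rate. They left higher rates open. Oufkir, Yao and Berta \cite{OYB} proved tightness at all rates for channels with classical input, and conjectured that no critical rate is needed for general quantum channels either. Below capacity, Lin, Li and Li \cite{LLL} recently showed that the two resources have the same strong converse exponent for every quantum channel.

In this paper we show that entanglement does not always achieve the non-signalling rate, and that the bound on the error exponent is not always tight. Both statements follow from a converse which goes beyond the non-signalling constraint and survives tensor powers. We apply it to a quantum analogue of the universal channels of \cite{CLMW}, and to random channels with a large input and environment.

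\section{Overview}

All channels to be simulated have finite-dimensional input and output. We write $\Op(A)$ for the operators on $A$, with the Hilbert--Schmidt inner product $\langle X,Y\rangle=\tr X^\dagger Y$ and norm $\|\cdot\|_2$. The operator norm is $\|\cdot\|$. Logarithms are to base 2, and constants hidden by $O(\cdot)$ are absolute. The appendix lists the notation.

A \emph{$k$-message protocol} from $A$ to $B$ works as follows. Alice and Bob share a state on $A'\ox B'$, where $A'$ and $B'$ are separable Hilbert spaces, possibly of infinite dimension. Alice measures $AA'$ and sends the outcome $z\in[k]$. Bob then applies a channel from $B'$ to $B$ which depends on $z$. There is no other communication.

The \emph{error} of the resulting channel $\mc M$, as a simulation of $\mc N$, is the largest purified distance between $(\id\ox\mc M)(\psi)$ and $(\id\ox\mc N)(\psi)$ over states $\psi$ of $A$ and a reference system. The purified distance of two states is $(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$.

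\begin{definition}
Let $k_0^{\SE}(\mc N)$ be the least $k$ for which some $k$-message protocol has error zero, and let $\varepsilon(\mc N,k)$ be the infimum of the error over protocols with at most $k$ messages. The \emph{exact simulation rate} and the \emph{error exponent} are
\[
K_0^{\SE}(\mc N):=\lim_{n\to\infty}\frac1n\log k_0^{\SE}(\mc N^{\ox n}),\qquad
E(\mc N,r):=\liminf_{n\to\infty}-\frac1n\log\varepsilon(\mc N^{\ox n},2^{nr}).
\]
\end{definition}

The first limit exists by submultiplicativity, and teleportation shows that it is at most $2\log\dim B$. With quantum non-signalling correlations in place of the shared state, the exact rate is \cite[Theorem 2]{DW}
\begin{equation}\label{eq:DW}
K_0^{\NS}(\mc N)=\log\min\{\tr Y: J\le\1\ox Y\},\qquad
J:=\sum_{i,j}\ketbra ij\ox\mc N(\ketbra ij).
\end{equation}
We always have $C_E\le K_0^{\NS}\le K_0^{\SE}$. The bounds of Li and Yao \cite[Theorem 4]{LY} are
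\begin{equation}\label{eq:LY}
\frac12\max_{0\le s\le1}s\bigl(r-I_{1+s}(\mc N)\bigr)\le E(\mc N,r)\le\frac12\sup_{s\ge0}s\bigl(r-I_{1+s}(\mc N)\bigr).
\end{equation}
Here $I_{1+s}$ is the sandwiched R\'enyi mutual information of the channel. We need only the fact that $C_E\le I_{1+s}\le K_0^{\NS}$. For entanglement assistance, the conjecture of \cite{OYB} amounts to saying that the right-hand inequality is always an equality. It would imply $E(\mc N,r)=\infty$ for all $r>K_0^{\NS}(\mc N)$.

\begin{remark}
If the shared state must have finite dimension, a dimension count already gives a gap at zero error. Suppose that Alice must prepare any one of $N$ linearly independent pure states, and that Bob's marginal has full rank on $B'$. For each message, the subspaces of $B'$ that are decoded to the $N$ states are independent. For each state, the $k$ subspaces that are decoded to it span $B'$. Hence $k\ge N$, however close together the states are. This argument says nothing about infinite dimensions or small errors. Indeed, for such channels $E=\infty$ at all rates above $K_0^{\NS}$ \cite{OYB}. The gap proved below has neither limitation.
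\end{remark}

\subsection{Structure of the paper}

Our examples have output dimension $D$ and a second integer parameter $d$, with $2\le d\le D$. Their non-signalling rate is at most $\log(dD)+4$. We prove that
\begin{equation}\label{eq:Delta}
K_0^{\SE}\ge\log(dD)+\Delta(d,D)-O(1),\qquad
\Delta(d,D):=\frac{\log d\,\log(D/d)}{\log(dD)}.
\end{equation}
For $D=d^3$ we have $\log(dD)=4\log d$ and $\Delta=\frac12\log d$.

Section~\ref{sec:converse} derives \eqref{eq:Delta}, along with a lower bound on the error, from a condition on a single use of the channel. Section~\ref{sec:subspace} verifies the condition for channels which place a $d$-dimensional state in a subspace known only to the sender. This gives the main result, Theorem~\ref{thm:main}. Section~\ref{sec:random} verifies it for Haar-random channels. Open questions are collected at the end.

\section{A converse beyond the non-signalling bound}\label{sec:converse}

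\subsection{Amplifiable states}

Until the message arrives, Bob's system is independent of the reference. This is a linear equation, so it remains true when any linear map, positive or not, is applied to the reference. We use a map which turns the simulated channel into the identity channel on $B$. If the system that Bob discards were uninformative, the protocol would then have to pay for teleportation. Leung and Shor \cite{LS} proved a result of this kind for oblivious remote state preparation.

A general protocol is not oblivious. However, if its rate is close to $K_0^{\NS}$, it has little communication to spare for the discarded system. The next definition lets us quantify this.

Let $B=\CC^D$, let $\bar B$ be a second copy of $\CC^D$, and let $\Phi$ be the projector onto $\ket\Phi=D^{-1/2}\sum_i\ket i\ket i\in\bar B\ox B$. Put
\[
\lambda:=dD,\qquad G:=\Phi+\lambda^{-1}(\1-\Phi),\qquad M:=G^{-1/2},\qquad \|X\|_G:=\|G^{1/2}XG^{1/2}\|_2 .
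\]

\begin{definition}\label{def:amp}
Let $\omega$ be a state on a finite-dimensional system $RB$, with support projector $\Pi$, and let $\beta\ge1$. We call $\omega$ \emph{$(d,\beta)$-amplifiable} if there are linear maps $\Lambda:\Op(\bar B)\to\Op(R)$ and $\Theta:\Op(\bar BB)\to\Op(RB)$ such that:
\begin{enumerate}
\item[(i)] $\tr\omega_R\Lambda(X)=\tr X/D$ for all $X\in\Op(\bar B)$;
\item[(ii)] $\Pi\,\Theta(X)\,\Pi=\Pi\,(\Lambda\ox\id)(X)\,\Pi$ for all $X\in\Op(\bar BB)$;
\item[(iii)] for all families $X_{ij}\in\Op(\bar BB)$, $i,j\in[D]$,
\[
\Bigl\|\sum_{i,j}\omega_R^{1/4}\bra i\Theta(X_{ij})\ket j\,\omega_R^{1/4}\Bigr\|_2^2\le\frac{\beta}{\lambda D}\sum_{i,j}\|X_{ij}\|_G^2 ,
\]
where $\bra i$ and $\ket j$ act on $B$.
\end{enumerate}
\end{definition}

Condition (iii) says that the map of Hilbert spaces $\mc L:\Op(\bar BB)\ox\Op(B)\to\Op(R)$ given by
\begin{equation}\label{eq:L}
\mc L(X\ox Y):=\omega_R^{1/4}\tr_B\bigl[\Theta(MXM)(\1\ox Y)\bigr]\,\omega_R^{1/4}
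\end{equation}
has $\|\mc L\|^2\le\beta/(\lambda D)$. Norms of this kind are multiplicative, which is why a condition on one channel use will suffice.

\subsection{The converse}

We use a weighted Cauchy--Schwarz inequality of the type familiar from privacy amplification \cite{Renner}.

\begin{lemma}\label{lem:CS}
If $0\le\Omega\le\sigma$ are trace class and $H$ is bounded, then
$|\tr\Omega H|\le(\tr\Omega)^{1/2}\,\|\sigma^{1/4}H\sigma^{1/4}\|_2$.
\end{lemma}
\begin{proof}
Pairing $\Omega^{1/2}$ with $\Omega^{1/4}H\Omega^{1/4}$ gives $|\tr\Omega H|^2\le\tr\Omega\cdot\tr[\Omega^{1/2}H\Omega^{1/2}H^\dagger]$. The square root is operator monotone, so each factor $\Omega^{1/2}$ may in turn be replaced by $\sigma^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:converse}
Suppose that $\omega=(\id\ox\mc N)(\psi)$ is $(d,\beta)$-amplifiable for some input state $\psi$. Let $L\ge1$ bound the completely bounded norms of $\Lambda$ and $\Theta$, which are finite. Put
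\[
r_0:=\log(dD)+\Delta(d,D)-\log(2\beta),\qquad
\mu:=\bigl\|\tr_R[(\omega_R\ox\1)\Pi]\bigr\|^{-1}.
\]
If $1\le b\le n$ and
\begin{equation}\label{eq:budget}
\log k\le b\,r_0+(n-b)\log\mu-4,
\end{equation}
then $\varepsilon(\mc N^{\ox n},k)\ge L^{-b}/16$. In particular $K_0^{\SE}(\mc N)\ge r_0$, and $E(\mc N,r)\le\log L$ for every $r<r_0$.
\end{theorem}

\begin{proof}
The last sentence follows by taking $b=n$. For the rest, run a $k$-message protocol with error $\varepsilon$ on $\psi^{\ox n}$. Let $\rho$ be Bob's marginal of the shared state, and let $\Omega_z$ be the subnormalised state of $R^nB'$ when the outcome is $z$. Then
\begin{equation}\label{eq:ns}
\sum_z\Omega_z=\omega_R^{\ox n}\ox\rho .
\end{equation}
Let $W_z:B'\to B^n\ox B''$ be an isometric dilation of Bob's channel, and put $\widehat\Omega_z:=W_z\Omega_zW_z^\dagger$. The output state $\sum_z\tr_{B''}\widehat\Omega_z$ is within purified distance $\varepsilon$ of $\omega^{\ox n}$. Measuring $\Pi^{\ox n}$ cannot decrease the fidelity, so
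\begin{equation}\label{eq:leak}
\sum_z\tr\widehat\Omega_z(\1-\Pi^{\ox n})\le\varepsilon^2 .
\end{equation}
We apply $\Lambda$ to the first $b$ uses only. Write $\Pi':=\Pi^{\ox(n-b)}$ for the projector on the other uses, and set
\[
k':=k\mu^{-(n-b)},\qquad \eta:=k'(2/D^2)^b,\qquad \alpha:=\frac{\log d}{2\log D}\in(0,\tfrac12].
\]

\noindent(1) \emph{A test which does not depend on the message.}
Let $Q:=\Phi+D^{-2}(\1-\Phi)$. On $\bar B^bR^{n-b}B'$ define
\[
S:=\sum_zW_z^\dagger(Q^{\ox b}\ox\Pi')W_z,\qquad T:=\eta(\eta+S)^{-1}.
\]
The operator $\1-T$ serves as a union of $k$ non-commuting tests, in the spirit of \cite{HN}. Let $\tau:=(\1/D)^{\ox b}\ox\omega_R^{\ox(n-b)}\ox\rho$. Since $D^{-1}\tr_{\bar B}Q\le2D^{-2}\1$, the definition of $\mu$ gives $\tr\tau S\le\eta$. Jensen's inequality then gives
\begin{equation}\label{eq:half}
\tr\tau T\ge\tfrac12 .
\end{equation}

Now put $T_z:=W_zTW_z^\dagger$ and $Y:=\eta+Q^{\ox b}\ox\Pi'$. We have $\eta+S\ge W_z^\dagger YW_z$. We also have $W_z(W_z^\dagger YW_z)^{-1}W_z^\dagger\le Y^{-1}$, because conjugating the left side by $Y^{1/2}$ yields a projector. Hence $T_z\le\eta Y^{-1}$. As $\eta/(\eta+x)\le(\eta/x)^\alpha$ for $x>0$,
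\begin{equation}\label{eq:Tz}
0\le\Pi'T_z\Pi'\le\eta^\alpha(Q^{-\alpha})^{\ox b}\ox\Pi' .
\end{equation}

\noindent(2) \emph{Transferring the test to the reference.}
Define operators on $R^nB^nB''$ by
\[
A_z:=(\Lambda^{\ox b}\ox\id)(T_z),\qquad H_z:=(\Theta^{\ox b}\ox\id)(\Pi'T_z\Pi').
\]
Both have norm at most $L^b$. By (i) and \eqref{eq:ns}, $\tr\tau T=\sum_z\tr\widehat\Omega_zA_z$. By (ii), $\Pi^{\ox n}(A_z-H_z)\Pi^{\ox n}=0$, and so
\[
A_z-H_z=(\1-\Pi^{\ox n})(A_z-H_z)+\Pi^{\ox n}(A_z-H_z)(\1-\Pi^{\ox n}).
\]
By Cauchy--Schwarz and \eqref{eq:leak}, each of these two terms contributes at most $2L^b\varepsilon$ to $|\sum_z\tr\widehat\Omega_z(A_z-H_z)|$. Together with \eqref{eq:half}, this gives
\begin{equation}\label{eq:split}
\tfrac12\le\sum_z|\tr\widehat\Omega_zH_z|+4L^b\varepsilon .
\end{equation}

\noindent(3) \emph{A second moment bound.}
Fix $z$. By \eqref{eq:ns}, $\widehat\Omega_z\le\sigma:=\omega_R^{\ox b}\ox\varsigma$, where $\varsigma:=\omega_R^{\ox(n-b)}\ox W_z\rho W_z^\dagger$. We regard $\varsigma$ as a state on $B^b\ox\mc K$, with $\mc K:=R^{n-b}B^{n-b}B''$. Let
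\[
\widehat T:=(G^{1/2})^{\ox b}\,\Pi'T_z\Pi'\,(G^{1/2})^{\ox b}=\sum_ae_a\ox\widehat T_a ,
\]
where $\{e_a\}$ is an orthonormal basis of $\Op(\bar BB)^{\ox b}$ and the $\widehat T_a$ act on $\mc K$. With $i,j$ ranging over $[D]^b$, the definition \eqref{eq:L} gives
\[
\sigma^{1/4}H_z\sigma^{1/4}=\sum_{a,i,j}\mc L^{\ox b}\bigl(e_a\ox\ketbra ji\bigr)\ox\varsigma^{1/4}\bigl(\ketbra ij\ox\widehat T_a\bigr)\varsigma^{1/4}.
\]
The arguments of $\mc L^{\ox b}$ are orthonormal. Put $\xi:=\tr_{B^b}\varsigma^{1/2}$, a positive Hilbert--Schmidt operator on $\mc K$. Then
\begin{align*}
\|\sigma^{1/4}H_z\sigma^{1/4}\|_2^2
&\le\|\mc L\|^{2b}\sum_{a,i,j}\tr\bigl[\varsigma^{1/2}(\ketbra ij\ox\widehat T_a)\varsigma^{1/2}(\ketbra ji\ox\widehat T_a^\dagger)\bigr]\\
&=\|\mc L\|^{2b}\sum_a\tr\bigl[\xi\widehat T_a\xi\widehat T_a^\dagger\bigr]
=\|\mc L\|^{2b}\,\bigl\|(\1\ox\xi^{1/2})\widehat T(\1\ox\xi^{1/2})\bigr\|_2^2\\
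&\le\|\mc L\|^{2b}\,\eta^{2\alpha}\,\|GQ^{-\alpha}\|_2^{2b}\,\tr[\xi\Pi'\xi\Pi'].
\end{align*}
The last line uses \eqref{eq:Tz} and the monotonicity of $\|\cdot\|_2$ on positive operators.

Since $D^{2\alpha}=d$, we have $GQ^{-\alpha}=\Phi+D^{-1}(\1-\Phi)$, and so $\|GQ^{-\alpha}\|_2^2\le2$. The Kadison--Schwarz inequality for the unital map $D^{-b}\tr_{B^b}$ gives $\xi^2\le D^b\tr_{B^b}\varsigma$. Thus
\[
\tr[\xi\Pi'\xi\Pi']\le\tr\xi^2\Pi'\le D^b\tr\varsigma\Pi'\le D^b\mu^{-(n-b)}.
\]
Using (iii), we obtain $\|\sigma^{1/4}H_z\sigma^{1/4}\|_2^2\le(2\beta/\lambda)^b\eta^{2\alpha}\mu^{-(n-b)}$.

\noindent(4) \emph{Summing over the messages.}
Lemma~\ref{lem:CS} and $\sum_z(\tr\widehat\Omega_z)^{1/2}\le\sqrt k$ give
\[
\Bigl(\sum_z|\tr\widehat\Omega_zH_z|\Bigr)^2\le k'\Bigl(\frac{2\beta}{\lambda}\Bigr)^b\eta^{2\alpha}
=(k')^{1+2\alpha}\Bigl(\frac{2^{1+2\alpha}\beta}{d^3D}\Bigr)^b
\le\bigl(k'\,2^{-br_0}\bigr)^{1+2\alpha}.
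\]
In the last step we used $\beta\ge1$ and the identity $\log(d^3D)=(1+2\alpha)(\log(dD)+\Delta)$. By \eqref{eq:budget} the right side is at most $1/16$. Hence \eqref{eq:split} gives $4L^b\varepsilon\ge1/4$.
\end{proof}

\section{Sending a state in a hidden subspace}\label{sec:subspace}

\subsection{The channels and their non-signalling rate}

The input of a universal channel in \cite{CLMW} is a subset of the output alphabet, and the receiver gets an element of that subset. We replace the subset by a subspace, and let the sender supply a quantum state to be placed in it.

\begin{definition}
Let $(V_x)_{x\in\mc X}$ be a finite family of isometries $\CC^d\to\CC^D$, and let $P_x:=V_xV_x^\dagger$. The associated \emph{subspace channel} has input $\CC^{\mc X}\ox\CC^d$ and acts by
\[
\mc U(\sigma):=\sum_xV_x\bra x\sigma\ket xV_x^\dagger .
\]
It is \emph{balanced} if some probability distribution $p$ on $\mc X$ satisfies $\sum_xp(x)P_x^{\ox6}=\Ex\,P^{\ox6}$, where $P$ is a uniformly random projector of rank $d$.
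\end{definition}

By Carath\'eodory's theorem, balanced channels with $|\mc X|\le D^{12}$ exist for all $d\le D$. For a balanced channel, every polynomial of degree at most six in the entries of $P$ has the same mean under $p$ as under the uniform distribution.

Our input state $\psi$ chooses $x$ according to $p$, gives the reference a copy of $x$, and maximally entangles $\CC^d$ with the reference. Below, $x$ ranges over the support of $p$. For an orthonormal basis $v_1,\dots,v_d$ of the range of $P$, let $\Phi_P$ be the projector onto
\[
\ket{\Phi_P}:=d^{-1/2}\sum_s\ket{\bar v_s}\ket{v_s}=\sqrt{D/d}\,(\1\ox P)\ket\Phi .
\]
A bar denotes complex conjugation. Identify the block of $R$ labelled $x$ with the range of $\bar P_x$ in $\bar B$. Then
\begin{equation}\label{eq:omega}
\omega=\bigoplus_xp(x)\Phi_{P_x},\qquad \omega_R=\bigoplus_x\frac{p(x)}d\bar P_x,\qquad \Pi=\bigoplus_x\Phi_{P_x}.
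\end{equation}

\begin{proposition}\label{prop:NS}
A balanced subspace channel has $C_E(\mc U)=K_0^{\NS}(\mc U)=\log(dD)$. The state \eqref{eq:omega} has $\mu=dD$.
\end{proposition}
\begin{proof}
The operator $J$ is $d$ times a projector, so $Y=d\1$ is feasible in \eqref{eq:DW}. This gives $K_0^{\NS}\le\log(dD)$. Since $\omega_B=\1/D$, the mutual information of $\omega$ is $\log(dD)$, which is a lower bound on $C_E$. Finally, $\tr_R[(\omega_R\ox\1)\Pi]=\Ex P/d^2=\1/(dD)$.
\end{proof}

\subsection{Amplifiability}

A unitary $U\in\mathrm U(D)$ acts on $\Op(B)$ by conjugation with $U$, and on $\Op(\bar BB)\cong\Op(B)^{\ox2}$ by conjugation with $\bar U\ox U$. We use the following standard facts \cite{GW}, valid for $D\ge6$.

\begin{enumerate}
\item[(a)] Every irreducible constituent of $\Op(B)^{\ox3}$ has a highest weight whose positive entries sum to some $\ell\in\{0,1,2,3\}$ and whose negative entries sum to $-\ell$. We call $\ell$ its \emph{level}. By Weyl's formula its dimension is within an absolute constant factor of $D^{2\ell}$. There are at most $6!$ constituents, counted with multiplicity.
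\item[(b)] The constituents of $\Op(B)^{\ox2}$ are two trivial representations (level 0), four adjoint representations (level 1), and four representations of level 2.
\item[(c)] In an irreducible representation of $\mathrm U(D)$, the vectors fixed by $\mathrm U(d)\times\mathrm U(D-d)$ form a space of dimension at most one.
\end{enumerate}

\begin{proposition}\label{prop:amp}
There are absolute constants $d_0\ge6$ and $\beta$ such that, for every balanced subspace channel with $d_0\le d\le D$, the state \eqref{eq:omega} is $(d,\beta)$-amplifiable.
\end{proposition}

\begin{proof}
(1) \emph{The map $\Lambda$.}
Let $c:=dD(1-D^{-2})/(d^2-1)=O(D/d)$. Define $\Lambda:=\bigoplus_x\Lambda_{P_x}$, where
\[
\Lambda_P(X):=c\Bigl(\bar PX\bar P-\frac{\tr\bar PX}{d}\bar P\Bigr)+\frac{\tr X}{D}\bar P .
\]
The bracket is traceless, so (i) holds. For $X\in\Op(\bar BB)$,
\begin{equation}\label{eq:Z}
\bra{\Phi_P}(\Lambda_P\ox\id)(X)\ket{\Phi_P}=\tr Z_PX,\qquad
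Z_P:=c\Bigl(\Phi_P-\frac{\bar P\ox P}{d^2}\Bigr)+\frac{\1\ox P}{dD}.
\end{equation}
We have $|\langle\Phi|\Phi_P\rangle|^2=\bra\Phi\bar P\ox P\ket\Phi=d/D$, so the choice of $c$ gives $\bra\Phi Z_P\ket\Phi=1$. Also $\tr Z_P=1$. The mean of $Z_P$ is invariant, hence a combination of $\Phi$ and $\1$. It follows that $\Ex Z_P=\Phi$. We also record that
\begin{equation}\label{eq:Zbounds}
\|Z_P\|_2=O(D/d),\qquad \|Z_P\ket\Phi\|=O(\sqrt{D/d}),\qquad \tr_BZ_P=\1/D,\qquad \tr_{\bar B}Z_P=P/d .
\end{equation}

\noindent(2) \emph{The size of the isotypic components.}
Let $\widehat Z_P:=MZ_PM$, and split it into its non-zero isotypic components, $\widehat Z_P=\sum_ff(P)$. There are at most six. Each $f$ is an equivariant polynomial of degree at most two in $P$, and $\|f\|_2:=\|f(P)\|_2$ does not depend on $P$.

The vector $f(P)$ is fixed by the stabiliser of $P$. By (c), it is therefore a product vector with respect to the irreducible representation and its multiplicity space. So the span $\mc H_f$ of all the $f(P)$ is irreducible, and Schur's lemma gives
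\begin{equation}\label{eq:schur}
\Ex\,\ketbra{f(P)}{f(P)}=h_f\1_{\mc H_f},\qquad h_f:=\|f\|_2^2/\dim\mc H_f .
\end{equation}
We claim that $h_f=O(1)$. At level 0 we have $f=M(\Ex Z_P)M=\Phi$. At level 2, \eqref{eq:Zbounds} gives $\|f\|_2\le\lambda\|Z_P\|_2=O(D^2)$, which suffices by (a).

At level 1 we need $\|f\|_2=O(D)$. Four copies of the adjoint representation are
\[
\{A\ox\1\},\quad\{\1\ox A\},\quad\{\ketbra u\Phi\},\quad\{\ketbra\Phi u\},\qquad \tr A=0,\quad \langle\Phi|u\rangle=0 .
\]
Unit vectors from different copies have overlap at most $1/D\le1/6$. So these copies span the isotypic component, and it is enough to show that the projection of $\widehat Z_P$ onto each has norm $O(D)$. For the last two copies the norm is at most
$\|\widehat Z_P\ket\Phi\|\le\sqrt\lambda\,\|Z_P\ket\Phi\|=O(D)$.
For the first two it is at most $D^{-1/2}$ times the 2-norm of a partial trace of
\[
\widehat Z_P=\lambda Z_P-(\lambda-\sqrt\lambda)(\Phi Z_P+Z_P\Phi)+(\sqrt\lambda-1)^2\Phi .
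\]
For any vector $u$, both partial traces of $\ketbra u\Phi$ have 2-norm $\|u\|/\sqrt D$. By \eqref{eq:Zbounds}, both partial traces of $\widehat Z_P$ thus have 2-norm $O(\lambda/\sqrt d)$. The projections have norm $O(\sqrt{dD})=O(D)$, and the claim follows.

\noindent(3) \emph{Removing the small constituents.}
The obvious choice $\Theta(X)=\bigoplus_x\tr(Z_{P_x}X)\Phi_{P_x}$ satisfies (ii). To obtain (iii) as well, we project out a few constituents and rescale.

Fix a component $f$, of level $\ell$. The operators $e_{st}:=\ketbra{v_s}{v_t}$, $s,t\in[d]$, form an orthonormal basis for the range of the projector $\mc P_P:Y\mapsto PYP$ on $\Op(B)$. On $\mc H_f\ox\Op(B)$ consider
\[
\mc T:=\Ex\bigl[\ketbra{f(P)}{f(P)}\ox\mc P_P\bigr].
\]
The integrand has degree at most six in $P$, so the mean may equally be taken under $p$. The operator $\mc T$ commutes with the group action. By \eqref{eq:schur},
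\[
0\le\mc T\le h_f\1,\qquad \tr\mc T=d^2\|f\|_2^2=d^2h_f\dim\mc H_f .
\]
Let $\Gamma$ project onto the constituents of $\mc H_f\ox\Op(B)$ of level greater than $\ell$. It commutes with $\mc T$. Each eigenspace of $\mc T$ within the range of $\Gamma$ is invariant. By (a), its dimension is at least a constant times $D^2\dim\mc H_f$. Comparing with the trace of $\mc T$ gives
\begin{equation}\label{eq:GTG}
\|\Gamma\mc T\Gamma\|=O(d^2/D^2).
\end{equation}
Again by (a), $\1-\Gamma$ has rank $O(\dim\mc H_f)$. Hence $\kappa:=\tr(\Gamma\mc T)/\tr\mc T\ge1-O(d^{-2})$. We choose $d_0$ so that $\kappa\ge1/2$.

The vector
\[
f'(P):=\sum_{s,t}(\1\ox\bra{e_{st}})\,\Gamma\,\bigl(f(P)\ox e_{st}\bigr)\in\mc H_f
\]
does not depend on the basis $(v_s)$, and it is equivariant in $P$. By (c) it is a fixed multiple of $f(P)$. Since $\Ex\langle f(P),f'(P)\rangle=\tr\Gamma\mc T$, we get $f'=\kappa d^2f$.

\noindent(4) \emph{The map $\Theta$.}
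For $X\in\Op(\bar BB)$ define $\theta_{f,P}(X):=\sum_{s,t}\ketbra{\bar v_s}{\bar v_t}\ox\theta_{st}$, where $\theta_{st}\in\Op(B)$ is determined by
\[
\tr\theta_{st}Y=\frac1{\kappa d}\bigl\langle\Gamma(f(P)\ox e_{ts}),\,X\ox Y\bigr\rangle\qquad\text{for all }Y\in\Op(B).
\]
Then
\[
\bra{\Phi_P}\theta_{f,P}(X)\ket{\Phi_P}=\frac1d\sum_{s,t}\tr\theta_{st}e_{ts}=\frac{\langle f'(P),X\rangle}{\kappa d^2}=\langle f(P),X\rangle .
\]
Define $\Theta(MXM):=\bigoplus_x\sum_f\theta_{f,P_x}(X)$. Summing the last display over $f$ gives $\tr\widehat Z_PX=\tr Z_PMXM$. By \eqref{eq:Z}, this proves (ii).

The map \eqref{eq:L} is now a sum of at most six maps $\mc L_f$. For $u\in\Op(\bar BB)\ox\Op(B)$,
\[
\|\mc L_f(u)\|_2^2=\sum_x\frac{p(x)}{d}\sum_{s,t}\frac{|\langle\Gamma(f(P_x)\ox e_{ts}),u\rangle|^2}{\kappa^2d^2}
=\frac{\langle u,\Gamma\mc T\Gamma u\rangle}{\kappa^2d^3},
\]
where $\Gamma$ is extended by zero outside $\mc H_f\ox\Op(B)$. By \eqref{eq:GTG}, $\|\mc L_f\|^2=O(1/(dD^2))=O(1/(\lambda D))$. This proves (iii).
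\end{proof}

\subsection{Separation of the rates and of the error exponents}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every balanced subspace channel $\mc U$ with $2\le d\le D$ satisfies
\[
K_0^{\NS}(\mc U)=C_E(\mc U)=\log(dD),\qquad K_0^{\SE}(\mc U)\ge\log(dD)+\Delta(d,D)-C .
\]
Moreover, there is a finite $\gamma$, depending on the channel, such that
\[
\frac\delta2\le E\bigl(\mc U,\log(dD)+\delta\bigr)\le\gamma\delta\qquad\text{whenever }0<\delta<\Delta(d,D)-C .
\]
\end{theorem}
\begin{proof}
The equalities are Proposition~\ref{prop:NS}. Take $C:=\max\{\log d_0,\log(2\beta)\}$. If $d<d_0$ then $\Delta\le\log d<C$, and the remaining claims follow from $K_0^{\SE}\ge K_0^{\NS}$. Otherwise Proposition~\ref{prop:amp} and Theorem~\ref{thm:converse} give the bound on $K_0^{\SE}$.

Every $I_{1+s}(\mc U)$ equals $\log\lambda$, so the lower bound on $E$ is the left side of \eqref{eq:LY}. For the upper bound, recall that $\mu=\lambda$ and take
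\[
b:=\Bigl\lceil\frac{n\delta+4}{r_0-\log\lambda}\Bigr\rceil .
\]
Since $\delta<r_0-\log\lambda$, we have $b\le n$ for large $n$. Condition \eqref{eq:budget} holds for all $k\le2^{n(\log\lambda+\delta)}$. Theorem~\ref{thm:converse} therefore gives the claim with $\gamma=\log L/(r_0-\log\lambda)$.
\end{proof}

For $D=d^3$ the theorem gives $K_0^{\SE}\ge\frac98K_0^{\NS}-C$, and the interval for $\delta$ is non-empty once $d$ is large. Throughout that interval non-signalling correlations simulate the channel exactly, and the right side of \eqref{eq:LY} is infinite. The entanglement-assisted exponent is finite, so the conjectured formula fails. It is the \emph{lower} bound in \eqref{eq:LY} that gives the correct order of growth as the rate rises above capacity.

\begin{remark}
Some condition on the subspaces is necessary. Suppose that they are all stabiliser codes on $\log D$ qubits. Alice can perform the teleportation measurement on the encoded state, after which any Pauli operator from a certain coset of the stabiliser corrects Bob's system. She need only convey one element of a subset of size $D/d$ in an alphabet of size $D^2$. The protocol of \cite{CLMW} for universal channels does this exactly at rate $\log(dD)$.
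\end{remark}

\section{Random channels}\label{sec:random}

The separation does not require symmetry or a classical part of the input. Let $V:\CC^{dm}\to\CC^D\ox\CC^m$ be a Haar-random isometry, and let $\mc N_m(\sigma):=\tr_{\CC^m}V\sigma V^\dagger$. We keep $d$ and $D$ fixed, with $2\le d\le D/4$, and let $m\to\infty$. All limits in this section are in probability.

Hayden and Winter \cite{HW} observed that a channel and its complex conjugate map a maximally entangled state to one with an unusually large overlap with $\Phi$. Our map $\Lambda$ magnifies this effect until the overlap is one.

\subsection{A Gaussian model}

Let $F_1,\dots,F_D$ be $dm\times m$ matrices with independent centred complex Gaussian entries of variance $1/(\lambda m)$. With $R=\CC^{dm}$, put
\[
F:=\sum_iF_i\ox\ket i:\CC^m\to R\ox B,\qquad J_0:=\tr_BFF^\dagger=\sum_iF_iF_i^\dagger .
\]
The isometry in the polar decomposition of $\sum_i\ket i\ox F_i^{T}$ is Haar distributed. We take it as $V$. Then $J=J_0^{-1/2}FF^\dagger J_0^{-1/2}$, and the input vector proportional to $(J_0^{1/2}\ox\1)\sum_a\ket a\ket a$ produces the state
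\[
\omega=FF^\dagger/\tr FF^\dagger .
\]
The extreme eigenvalues of the Wishart matrices $dJ_0$ and $F^\dagger F$ converge to $(1\pm\sqrt{d/D})^2$ and $(1\pm\lambda^{-1/2})^2$ respectively \cite{HT}. So, with probability tending to one, both spectra lie in $[1/5,3]$. In that event
\begin{equation}\label{eq:spec}
\|J_0\|\le3/d,\qquad \|(F^\dagger F)^{-1}\|\le5,\qquad \|J\|\le15d,\qquad \|\omega_R\|\le15/(dm).
\end{equation}

We next recall the Wick products of free probability. A \emph{word} is a product whose letters are alternately of the form $F_i$ and $F_j^\dagger$. Put $\langle F_i^\dagger F_j\rangle:=\delta_{ij}/D$ and $\langle F_iF_j^\dagger\rangle:=\delta_{ij}/\lambda$. The \emph{Wick product} $[w]$ is a sum over all sets of disjoint pairs of neighbouring letters in $w$, in which each chosen pair $ab$ is replaced by $-\langle ab\rangle$. For letters $a,b$ and possibly empty words $u,v$, the definition gives
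\begin{equation}\label{eq:wick}
[ua][bv]=[uabv]+\langle ab\rangle[u][v].
\end{equation}

Apply Voiculescu's theorem \cite{Voi,MS} to the square blocks of the $F_i$. It says that the normalised trace of a word of even length converges to a sum over non-crossing pairings of its letters. Each pairing is evaluated by repeatedly replacing a neighbouring pair $ab$ by $\langle ab\rangle$. By \eqref{eq:wick}, this sum is the constant term when the word is expanded in Wick products. Thus the normalised trace of every non-empty Wick product of even length tends to zero. Using \eqref{eq:wick} again, for words $u,v$ of even length acting on the same space,
\begin{equation}\label{eq:orth}
\frac{\tr[u]^\dagger[v]}{\tr\1}\longrightarrow\delta_{uv}\,(\lambda D)^{-|u|/2},
\end{equation}
where $|u|$ is the length of $u$. Write $\|\cdot\|_*$ for the norm which this limit defines on formal combinations of Wick products.

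\subsection{Separation for random channels}

\begin{theorem}\label{thm:random}
There is an absolute constant $C$ with the following property. Fix $2\le d\le D/4$. With probability tending to one as $m\to\infty$,
\[
K_0^{\NS}(\mc N_m)\le\log(dD)+4,\qquad K_0^{\SE}(\mc N_m)\ge\log(dD)+\Delta(d,D)-C,
\]
and $E(\mc N_m,r)$ is finite for every $r<\log(dD)+\Delta(d,D)-C$.
\end{theorem}

\begin{proof}
The first bound follows from \eqref{eq:DW} and \eqref{eq:spec}. By Theorem~\ref{thm:converse}, it remains to show that $\omega$ is $(d,O(1))$-amplifiable with probability tending to one.

\noindent(1) \emph{The map $\Lambda$.}
Let $g_{ij}:=\tr\omega_RF_iF_j^\dagger$, and define
\[
\Lambda(X):=\frac{\tr X}{D}\1+D\sum_{i,j}\Bigl(X_{ij}-\delta_{ij}\frac{\tr X}{D}\Bigr)\bigl(F_iF_j^\dagger-g_{ij}\1\bigr).
\]
Then (i) holds. By the pairing rule, the matrix $(g_{ij})$ converges to a multiple of the identity.

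For $X\in\Op(\bar BB)$ write $X':=D^{-1}\tr_{\bar B}X$ and $X^\circ:=X-\1\ox X'$. The entries $X^\circ_{ik,jl}:=\bra{i,k}X^\circ\ket{j,l}$ satisfy $\sum_iX^\circ_{ik,il}=0$. So the terms containing $g_{ij}$ vanish in the limit, and
\[
F^\dagger(\Lambda\ox\id)(X)F=f(X)+o(1)\|X\|_2,\qquad
f(X):=\sum_{k,l}X'_{kl}F_k^\dagger F_l+D\sum_{i,j,k,l}X^\circ_{ik,jl}F_k^\dagger F_iF_j^\dagger F_l ,
\]
with the error measured in operator norm. Expand $f(X)$ using \eqref{eq:wick}. The contraction of $F_i$ with $F_j^\dagger$ drops out for the same reason, leaving
\begin{align*}
f(X)={}&\bra\Phi X\ket\Phi\1+\sum_{k,l}X'_{kl}[F_k^\dagger F_l]
+\sqrt D\sum_{i,k}\bra{i,k}X^\circ\ket\Phi\,[F_k^\dagger F_i]\\
&+\sqrt D\sum_{j,l}\bra\Phi X^\circ\ket{j,l}\,[F_j^\dagger F_l]
+D\sum_{i,j,k,l}X^\circ_{ik,jl}[F_k^\dagger F_iF_j^\dagger F_l].
\end{align*}
We have $\|X'\|_2\le\|X\|_2/\sqrt D$, $\|X^\circ\|_2\le\|X\|_2$ and $\|(\1\ox X')\ket\Phi\|=\|X'\|_2/\sqrt D$. Hence \eqref{eq:orth} gives
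\begin{equation}\label{eq:f}
\|f(X)\|_*\le|\bra\Phi X\ket\Phi|+\frac{\|X\ket\Phi\|+\|X^\dagger\ket\Phi\|}{\sqrt\lambda}+\frac{3\|X\|_2}{D\sqrt\lambda}+\frac{\|X\|_2}{\lambda}\le7\|X\|_G .
\end{equation}
The last step uses $D\ge\sqrt\lambda$, $G\ge\Phi$ and $G\ge\lambda^{-1}\1$.

\noindent(2) \emph{The map $\Theta$.}
For words $w$ which map $\CC^m$ to itself, define linear maps by
\[
\Xi[w]:=\sum_{i,j}[F_iwF_j^\dagger]\ox\ketbra ij,\qquad
\mc A[w]:=\sum_i[F_i^\dagger F_iw]+\sum_j[wF_j^\dagger F_j]+\sum_{i,j}[F_i^\dagger F_iwF_j^\dagger F_j].
\]
Two applications of \eqref{eq:wick} give $F^\dagger(\Xi y)F=y+\mc Ay$ for every combination $y$ of such Wick products. By \eqref{eq:orth}, $\|\mc Ay\|_*\le(2\lambda^{-1/2}+\lambda^{-1})\|y\|_*$. Now put
\begin{align*}
y(X)&:=f(X)-\mc Af(X),\\
q(X)&:=F^\dagger\bigl((\Lambda\ox\id)(X)-\Xi y(X)\bigr)F=\mc A^2f(X)+o(1)\|X\|_2,\\
\Theta(X)&:=\Xi y(X)+F(F^\dagger F)^{-1}q(X)(F^\dagger F)^{-1}F^\dagger .
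\end{align*}
Then $F^\dagger\Theta(X)F=F^\dagger(\Lambda\ox\id)(X)F$ holds exactly. This is (ii), because $\Pi$ projects onto the range of $F$.

\noindent(3) \emph{Condition (iii).}
By \eqref{eq:spec} it suffices to bound $(dm)^{-1}\|\sum_{i,j}\bra i\Theta(X_{ij})\ket j\|_2^2$. We treat the two parts of $\Theta$ separately. For the first, the words $F_iwF_j^\dagger$ are distinct for distinct triples $(i,w,j)$. So \eqref{eq:orth} and \eqref{eq:f} give
\[
\frac1{dm}\Bigl\|\sum_{i,j}\bra i\Xi y(X_{ij})\ket j\Bigr\|_2^2\longrightarrow\frac1{\lambda D}\sum_{i,j}\|y(X_{ij})\|_*^2\le\frac{O(1)}{\lambda D}\sum_{i,j}\|X_{ij}\|_G^2 .
\]
The second part contributes $\sum_{i,j}F_iY_{ij}F_j^\dagger$, where $Y_{ij}:=(F^\dagger F)^{-1}q(X_{ij})(F^\dagger F)^{-1}$. This is the block matrix $(Y_{ij})$ conjugated by the row $(F_1,\dots,F_D)$, whose squared norm is $\|J_0\|$. By \eqref{eq:spec},
\[
\frac1{dm}\Bigl\|\sum_{i,j}F_iY_{ij}F_j^\dagger\Bigr\|_2^2\le\frac{O(1)}{m}\sum_{i,j}\|q(X_{ij})\|_2^2 .
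\]
Moreover $m^{-1}\|q(X)\|_2^2\to\|\mc A^2f(X)\|_*^2\le O(\lambda^{-2})\|X\|_G^2$, and $\lambda^{-2}\le1/(\lambda D)$.

All the limits concern quadratic forms on a space whose dimension does not depend on $m$, so they are uniform on its unit sphere. Hence (iii) holds with an absolute constant $\beta$, with probability tending to one.
\end{proof}

\section{Conclusion}

For every quantum channel with output dimension $D$,
\[
C_E(\mc N)\le K_0^{\NS}(\mc N)\le K_0^{\SE}(\mc N)\le2\log D .
\]
The middle inequality is an equality for classical channels \cite{CLMW}. We have shown that for quantum channels the difference is unbounded and the supremum of the ratio is at least $9/8$, whatever the dimension of the shared state. For suitable large $d$ and $D$, the gap is typical of channels with input dimension $dm$ and large environment dimension $m$. For balanced subspace channels with $\Delta(d,D)>C$, the error exponent grows only linearly as the rate rises above $C_E=K_0^{\NS}$.

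We have not determined $K_0^{\SE}$ for these channels, and we do not know whether $9/8$ is the largest possible ratio. Nor do we know whether the slope $1/2$ in Theorem~\ref{thm:main} is the true one. Our constants are not optimised, and the proofs give no separation in small dimensions. It would be interesting to decide whether one occurs for a qubit channel, such as amplitude damping.

\appendix[Notations]

\noindent $[k]$: The set $\{1,\dots,k\}$. For a word $w$, $[w]$ is its Wick product.

\noindent $\Op(A)$: The operators on $A$, regarded as a Hilbert space.

\noindent $K_0^{\SE}$, $K_0^{\NS}$: Exact simulation rates with shared entanglement and with non-signalling correlations.

\noindent $\varepsilon(\mc N,k)$, $E(\mc N,r)$: Optimal error and error exponent with shared entanglement.

\noindent $R$, $B$, $B'$, $B''$: The reference, the output, Bob's share of the entanglement, and the system he discards.

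\noindent $\Phi$: The maximally entangled state on $\bar BB$, where $\dim B=D$.

\noindent $\lambda$, $G$, $M$: The number $dD$, the operator $\Phi+\lambda^{-1}(\1-\Phi)$, and $G^{-1/2}$.

\noindent $\Delta(d,D)$: The gap $\log d\,\log(D/d)/\log(dD)$.

\noindent $\Lambda$, $\Theta$, $\mc L$: The maps of Definition~\ref{def:amp} and \eqref{eq:L}.

\end{document}
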